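# How Fast Random Feedback Works: Optimal Rates for Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment trains a layered model by sending errors backwards through fixed weights. For rank-$r$ matrix factorization, Garg and Vempala (2022) proved that its variant FA\* brings the squared stationarity residual below $\epsilon$ within time $O(1/\epsilon)$. Their constant grows with the dimensions, the norms of the data and the feedback, and the condition number of the initialization. We determine the optimal rate. From any orthonormal initialization, the whole FA\* trajectory has length at most $\pi r$, whatever the data and feedback. Hence time $\pi r/\sqrt\epsilon$ suffices, and we show that the worst case is $(\pi-o(1))\,r/\sqrt\epsilon$ as $r\to\infty$. We also prove that the last iterate converges exponentially fast from every full-rank initialization, and we identify the generic exponent exactly. Both the $1/\sqrt\epsilon$ bound and exponential convergence extend to the discrete algorithm with any step size. In continuous time, they also extend to two-layer linear networks with non-isotropic inputs.

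## 1 Introduction

A synapse in an early layer of the brain has to learn from errors that become visible only several layers later. Backpropagation delivers these errors through exact copies of the forward weights, and no biological mechanism is known to maintain such copies. Lillicrap et al. (2016) discovered that fixed random backward weights often suffice. Their method is called feedback alignment (FA). Its updates can increase the error, which makes its speed hard to analyze even for linear models.

**Problem formulation and contributions.** We want to approximate $Y_{n\times m}$ by $Z_{n\times r}W_{r\times m}$, using a fixed feedback matrix $C_{r\times m}$. FA follows $\dot Z=(Y-ZW)C^T$ and $\dot W=Z^T(Y-ZW)$. Garg and Vempala (2022) introduced the variant FA\*, which keeps $W$ optimal:
$$\dot Z=R:=(Y-ZW)C^T,\qquad W=(Z^TZ)^{-1}Z^TY. \tag{1}$$
Their Theorem 1 says that if $Z_0=Z(0)$ has full column rank, then $R(t)\to0$, and $\min_{t\le T}\|R(t)\|_F^2\le\epsilon$ once
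$$T\ \ge\ \frac{24}{\epsilon}\cdot\frac{\sigma_1(Y)\,\sigma_1(C)\,\sigma_1(Z_0)^6\sqrt{r\min(m,n)}}{\sigma_r(Z_0)^5}. \tag{2}$$
It gives no rate for the last iterate. Under the same hypothesis, we prove the following.

1. The right side of (2) can be replaced by $\pi r\,\sigma_1(Z_0)/\sqrt\epsilon$. This is optimal, including the constant $\pi$ as $r\to\infty$ (Section 3).
2. A bound of the same form holds in discrete time for every step size (Section 3).
3. The last iterate always converges exponentially fast, at a rate computable from the initialization (Section 4).
4. The continuous-time guarantees extend to linear networks without the isotropy assumption of Garg and Vempala (Section 5).

The proofs are in the appendix.

**Notation.** Throughout, $A=YC^T$ and $d=\operatorname{rank}(A)\le\min(r,\operatorname{rank}Y)$, and $Z_0$ has full column rank. We write $\sigma_i$ for the $i$th largest singular value and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite (PSD) order.

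## 2 Related Work

**Feedback alignment.** The closest work is Garg and Vempala (2022), and we know of no later improvement of (2). We use two of their observations: $Z^TZ$ is conserved, and alignment increases in the PSD order. Lillicrap et al. (2016) and Baldi et al. (2018) analyze FA with a potential that decreases at rate $\|R\|_F^2$. That method gives bounds of order $1/\epsilon$, and we borrow it for the second term of (4) below. Exponential rates for FA are known when the dynamics decouple into scalar systems (Girotti et al., 2021) and for very wide networks (Song et al., 2021). We need neither decoupling nor large width.

**Riccati equations and solitons.** Linearizing a Riccati equation by inversion is classical (Reid, 1972). Riccati methods solve gradient flow on linear networks under structured initialization (Fukumizu, 1998; see Martin et al., 2026, for recent work). Our potential was suggested by the fact that the $L^1$ norm of an impulse response is at most twice the sum of the Hankel singular values (Glover et al., 1988). Theorem 1 can be seen as a nonlinear counterpart. Our sharpest lower bound uses the classical multi-soliton determinant. It also uses the idea of approximating a prescribed profile by many solitons (Lax and Levermore, 1983; Kamvissis et al., 2003). We prove what we need from these theories directly.

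## 3 Convergence

**Theorem 1.** *For all $Y$ and $C$, the FA\* dynamics (1) converge to a stationary point and satisfy*
$$\int_0^\infty\|R(t)\|_*\,dt\ \le\ \pi d\,\sigma_1(Z_0). \tag{3}$$
*For every $\epsilon>0$, the total time during which $\|R(t)\|_F^2>\epsilon$ is at most*
$$T_\epsilon=\sigma_1(Z_0)\,\min\left\{\frac{\pi d}{\sqrt\epsilon},\ \frac{2\|A\|_*}{\epsilon}\right\}. \tag{4}$$
*In particular, $\min_{t\le T_\epsilon}\|R(t)\|_F^2\le\epsilon$.*

The first term in (4) does not involve $n$, $m$, the scale of $Y$ or $C$, or $\sigma_r(Z_0)$. Since $\|A\|_*\le\sigma_1(Y)\sigma_1(C)\sqrt{r\min(m,n)}$, the second term shows that (4) improves on (2) for every $\epsilon$. The proof is in Appendix A. The case $r=1$ shows where $\pi$ comes from.

**Example 1.** Let $n=2$, $r=1$, $\|Z_0\|=1$ and $\|A\|=\alpha>0$. The angle $\phi$ between $Z$ and $A$ obeys $\dot\phi=-\alpha\sin\phi=-\|R\|$. So $Z$ travels along less than half of a circle. If $0<\phi(0)<\pi$, then
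$$\|R(t)\|=\alpha\operatorname{sech}(\alpha(t-t_*)),$$
and the choice of $\phi(0)$ can place $t_*$ anywhere. We call this instance a *pulse* of height $\alpha$ centered at $t_*$.

For $r>1$ the columns interact, and the residual can rise and fall many times. We find at most $d$ angles in $[0,\pi]$ whose sum still decreases at rate at least $\|R\|_*$ when $Z_0$ is orthonormal. These angles compare the alignment still to be gained with the largest amount that could remain on a trajectory with the same limit.

**Optimality of the rate.** Both terms in (4) are needed, and the constant $\pi$ cannot be lowered.

**Theorem 2.** *Consider instances with $n=2r$, $m=r$ and $Z_0^TZ_0=I$.*

*(a) For every $r$, the supremum of $\int_0^\infty\|R\|_*\,dt$ is $\pi r$.*

*(b) If $a>0$ and $0<\epsilon\le ra^2/3$, some instance with $\|A\|\le a$ has $\|R(t)\|_F^2>\epsilon$ for all $t\le\frac r6\min\{1/\sqrt\epsilon,\ a/\epsilon\}$.*

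*(c) Let $\tau(r,\epsilon)$ be the supremum over instances of the first time at which $\|R\|_F^2\le\epsilon$. Then $\sqrt\epsilon\,\tau(r,\epsilon)$ does not depend on $\epsilon$, and it equals $(\pi-o(1))\,r$ as $r\to\infty$.*

Independent pulses give (a) and (b). Part (c) uses interacting columns whose residual stays almost constant for as long as (3) permits. See Appendix B.

**Finite step sizes.** An implementation of FA\* iterates
$$Z_{k+1}=Z_k+\eta R_k,\qquad R_k=(Y-Z_kW_k)C^T,\qquad W_k=(Z_k^TZ_k)^{-1}Z_k^TY. \tag{5}$$

**Theorem 3.** *For every $\eta>0$, iteration (5) is well defined, converges geometrically to a stationary point, and satisfies*
$$\sum_{k\ge0}\eta\|R_k\|_*\ \le\ \sqrt2\,\pi d\,\big(\sigma_1(Z_0)+\eta\|A\|\big).$$
*Hence at most $\sqrt2\,\pi d\,\big(\sigma_1(Z_0)/\eta+\|A\|\big)/\sqrt\epsilon$ iterations have $\|R_k\|_F^2>\epsilon$.*

The proof is in Appendix C.

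**Implications for FA.** Like (2), our results concern FA\*. Neither (3) nor exponential convergence holds for FA in the same generality. Take $Y=0$, $C=Z_0=I_2$ and $W_0=\begin{pmatrix}1/2&\omega\\-\omega&1/2\end{pmatrix}$. Then FA has the solution $Z=e^{-W_0\log(1+t)}$, $W=W_0/(1+t)$, for which $\|R\|_F^2=(\frac12+2\omega^2)(1+t)^{-3}$. The decay is polynomial, and the path length is unbounded in $\omega$.

## 4 Understanding the last iterate

A pulse can be centered arbitrarily late, so a last-iterate bound must depend on the initialization. The relevant object is the polynomial
$$p(\lambda)=\det\big[(\lambda Z_0+A)^T(\lambda Z_0-A)\big].$$

**Theorem 4.** *Suppose $R(0)\neq0$. Then $p$ has a root with positive real part. Let $\gamma$ be the smallest positive real part of a root. The dynamics (1) satisfy the following.*

*(a) $\limsup_{t\to\infty}\frac1t\log\|R(t)\|_F^2\le-2\gamma$.*

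*(b) If $A-\lambda Z_0$ has full column rank for all $\lambda\in\mathbb C$, then equality holds in (a). In this case the $r$ eigenvalues of $\lim_tW(t)C^T$ are exactly the roots of $p$ with positive real part.*

*(c) Suppose $\operatorname{rank}R(0)=d$. Put $G=Z_0^TZ_0$, $a=\|AG^{-1/2}\|$ and $\rho=\sigma_d(R(0)G^{-1/2})$. Then for all $t\ge0$,*
$$\|R(t)\|_F^2\le20\,d\,\sigma_1(Z_0)^2\,\frac{a^4}{\rho^2}\,e^{-2\rho t}.$$

*If $A\ne0$ is fixed, $n\ge64r$, and $Z_0$ has i.i.d. centered Gaussian entries, then with probability at least $1-2e^{-n/128}$ part (c) applies with $\rho\ge\frac{\sqrt3}{2}\sigma_d(A)/\sigma_1(Z_0)$.*

The proof is in Appendix D. The hypothesis of (b) holds for generic $(A,Z_0)$ when $n>r$. Garg and Vempala observed in simulations that $WC^T+CW^T$ can remain indefinite while the residual vanishes. Part (b) identifies the alignment that does occur: every eigenvalue of $WC^T$ ends in the open right half-plane.

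## 5 Linear neural networks

Now consider minimizing $\|XZW-O\|_F^2$ for inputs $X$ and arbitrary outputs $O$. Assume only that $\Sigma=X^TX$ has smallest eigenvalue $\mu>0$, and let $Y=\Sigma^{-1}X^TO$. With $R=(Y-ZW)C^T$ as before, FA\* becomes
$$\dot Z=X^T(O-XZW)C^T=\Sigma R,\qquad W=(Z^T\Sigma Z)^{-1}Z^T\Sigma Y. \tag{6}$$

**Theorem 5.** *The dynamics (6) converge to a stationary point and satisfy*
$$\int_0^\infty\|XR\|_*\,dt\le\frac{\pi d\,\sigma_1(Z_0)}{\sqrt\mu}.$$
*Hence $\|XR\|_F^2>\epsilon$ for a total time of at most $\pi d\,\sigma_1(Z_0)/\sqrt{\mu\epsilon}$. If $R(0)\ne0$, then $\limsup_t\frac1t\log\|XR\|_F^2\le-2\mu\gamma$, with $\gamma$ as in Theorem 4.*

The largest eigenvalue of $\Sigma$ does not enter these bounds.

## 6 Conclusion

The speed of FA\* is governed by a bound on how far its weights can travel. This bound gives the optimal worst-case rate, and the structure behind it gives exponential convergence of every trajectory. We leave open the best constant in discrete time. We also leave open whether FA itself admits a worst-case bound of order $1/\sqrt\epsilon$.

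## Appendix A. Proof of Theorem 1

We work with (6), which reduces to (1) when $\Sigma=I$. Let $\nu$ be the largest eigenvalue of $\Sigma$. If $R(0)=0$ nothing moves, so assume $R(0)\neq0$.

### A.1 Proof overview

Lemma 2 expresses the residual through the alignment $P(t)$ that is still to be gained. Lemma 3 shows that $0\prec P(t)\prec L^{-1}$ for a fixed matrix $L$. We can therefore write the eigenvalues of $LP$ as $\sin^2(\phi_j/2)$ with $\phi_j\in(0,\pi)$. Lemma 4 and the Cauchy–Schwarz inequality then bound the nuclear norm of the residual by the rate at which $\sum_j\phi_j$ decreases.

### A.2 Proof

Let $M=Z^TA$ and $Q=R^T\Sigma R$.

**Fact 1.** *$Z^TZ$ is constant and $\dot M=Q$.*

Indeed, the choice of $W$ gives $Z^T\Sigma R=0$. Hence $Z^T\dot Z=0$ and $\dot M=R^T\Sigma(R+ZWC^T)=Q$. In particular, $Z$ stays in a compact set of full-rank matrices, so the solution exists for all $t$.

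We have $R=A-Z(Z^T\Sigma Z)^{-1}Z^T\Sigma A$. So multiplying $Z$, $A$ and $R$ on the right by $(Z_0^TZ_0)^{-1/2}$ preserves the dynamics. Undoing this normalization multiplies norms of $R$ by at most $\sigma_1(Z_0)$. We therefore assume $Z^TZ=I$.

Put $S=A^TA-M^TM$. For every vector $v$,
$$v^TSv=\min_u\|Av-Zu\|^2,\qquad v^TQv=\min_u\|\Sigma^{1/2}(Av-Zu)\|^2.$$
Therefore
$$0\preceq\mu S\preceq Q\preceq\nu S. \tag{7}$$

**Lemma 2.** *The limit $M_\infty=\lim_tM(t)$ exists, and $M_\infty^TM_\infty=A^TA$. The matrix $\tilde P(t)=M_\infty-M(t)$ is PSD, and*
$$S=M_\infty^T\tilde P+\tilde PM_\infty-\tilde P^2.$$
*The space $\mathcal N=\ker\tilde P(0)$ is invariant under $M_\infty$ and contains $\ker A$. It lies in the kernels of $R(t)$, $S(t)$ and $\tilde P(t)$ for all $t$.*

*Proof.* The matrix $M(t)-M(0)=\int_0^tQ$ is symmetric, increasing and bounded, so it converges. Thus $\tilde P(t)=\int_t^\infty Q\succeq0$. Also $S(t)$ converges and is integrable by (7), so its limit is zero. This gives $A^TA=M_\infty^TM_\infty$. Substituting $M=M_\infty-\tilde P$ gives the formula for $S$.

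Since $\tilde P(0)=\int_0^\infty Q$, we have $v\in\mathcal N$ exactly when $R(t)v=0$ for all $t$. This holds if $Av=0$, and it implies $S(t)v=\tilde P(t)v=0$. Finally, for $v\in\mathcal N$ we get $0=S(0)v=\tilde P(0)M_\infty v$. ∎

Let the columns of $J$ be an orthonormal basis of $\mathcal N^\perp$. There are between $1$ and $d$ of them. Define $B=J^TM_\infty J$ and $P=J^T\tilde PJ$. From now on, write $R,Q,S$ for $RJ,\ J^TQJ,\ J^TSJ$. This changes no nonzero singular value and preserves (7). We have
$$P(0)\succ0,\qquad P(t)\to0,\qquad\dot P=-Q,\qquad S=B^TP+PB-P^2. \tag{8}$$

**Lemma 3.** *Every eigenvalue of $B$ has positive real part. Let $L=\int_0^\infty e^{-Bs}e^{-B^Ts}ds$, so that $BL+LB^T=I$. Then $0\prec P(t)\prec L^{-1}$ for all $t$, and $V=P^{-1}-L$ satisfies*
$$e^{\mu Bt}V(0)e^{\mu B^Tt}\ \preceq\ V(t)\ \preceq\ e^{\nu Bt}V(0)e^{\nu B^Tt}. \tag{9}$$

*Proof.* Suppose $Bv=\lambda v$ with $v\neq0$. Then $S(0)\succeq0$ gives $2\operatorname{Re}\lambda\cdot v^*P(0)v\ge\|P(0)v\|^2>0$.

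By (7) and (8), $\dot P\succeq-\nu(B^TP+PB)$. So $e^{\nu B^Tt}Pe^{\nu Bt}$ is increasing, and $P(t)\succ0$. Next,
$$\dot V=P^{-1}QP^{-1},\qquad P^{-1}SP^{-1}=BP^{-1}+P^{-1}B^T-I=BV+VB^T. \tag{10}$$
By (7), the matrix $e^{-cBt}Ve^{-cB^Tt}$ is therefore increasing for $c=\mu$ and decreasing for $c=\nu$. This proves (9).

Since $P\to0$, we have $V(t)\succ0$ for large $t$. The upper bound in (9) then forces $V(0)\succ0$, and the lower bound gives $V(t)\succ0$ for all $t$. ∎

For any $L\succ0$ of order at most $d$ and any $0\preceq P\prec L^{-1}$, define
$$N=L^{1/2}PL^{1/2},\qquad\Phi(P)=2\operatorname{Tr}\arcsin\sqrt N,\qquad\Gamma(P)=L^{-1/2}\big(N(I-N)\big)^{1/2}L^{-1/2}. \tag{11}$$
Both $\Phi$ and $\Gamma$ are continuous. The potential $\Phi$ is increasing in the PSD order, and $0\le\Phi\le\pi d$. The derivative of $2\arcsin\sqrt x$ is $h(x)=(x(1-x))^{-1/2}$. So for $P\succ0$,
$$\nabla\Phi(P)=L^{1/2}h(N)L^{1/2}=\Gamma(P)^{-1}. \tag{12}$$

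**Lemma 4.** *Along the trajectory, $\operatorname{Tr}(\Gamma^{-1}S)=\operatorname{Tr}\Gamma$, where $\Gamma=\Gamma(P)$.*

*Proof.* Let $\hat B=L^{-1/2}BL^{1/2}$. The equation $BL+LB^T=I$ says that $\hat B+\hat B^T=L^{-1}$. By (8),
$$L^{1/2}SL^{1/2}=\hat B^TN+N\hat B-NL^{-1}N.$$
Multiply by $h(N)$, which commutes with $N$, and take the trace:
$$\operatorname{Tr}(\Gamma^{-1}S)=\operatorname{Tr}\big(h(N)N(\hat B+\hat B^T)\big)-\operatorname{Tr}\big(h(N)N^2L^{-1}\big)=\operatorname{Tr}\big(h(N)N(I-N)L^{-1}\big)=\operatorname{Tr}\Gamma.\qquad∎$$

For any matrix $U$ and any $\Gamma\succ0$, the Cauchy–Schwarz inequality gives
$$\|U\|_*^2\le\|U\Gamma^{-1/2}\|_F^2\,\|\Gamma^{1/2}\|_F^2=\operatorname{Tr}(\Gamma^{-1}U^TU)\operatorname{Tr}\Gamma. \tag{13}$$
Take $U=\Sigma^{1/2}R$. By Lemma 4 and (7), $\operatorname{Tr}\Gamma\le\mu^{-1}\operatorname{Tr}(\Gamma^{-1}Q)$. Together with (12), this yields
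$$\|\Sigma^{1/2}R\|_*\le\mu^{-1/2}\operatorname{Tr}(\Gamma^{-1}Q)=-\mu^{-1/2}\frac{d}{dt}\Phi(P).$$
Integrating and undoing the normalization, we obtain
$$\int_0^\infty\|\Sigma^{1/2}R\|_*\,dt\le\frac{\pi d\,\sigma_1(Z_0)}{\sqrt\mu}. \tag{14}$$
So $Z$ has finite path length and converges. The limit has full column rank by Fact 1. Hence $W$ and $R$ converge too, and $R\to0$.

For $\Sigma=I$, (14) is (3). In the original coordinates, Fact 1 also gives
$$\int_0^\infty\|R\|_F^2\,dt=\operatorname{Tr}\big((Z(\infty)-Z_0)^TA\big)\le2\sigma_1(Z_0)\|A\|_*.$$
Since $\|R\|_*\ge\|R\|_F$, Markov's inequality applied to these two integrals proves (4). If $\|R\|_F^2>\epsilon$ held on all of $[0,T_\epsilon]$, it would hold on a longer interval by continuity, contradicting (4). ∎

## Appendix B. Proof of Theorem 2

We take $C=I$, so that $A=Y$. In a block-diagonal instance the blocks evolve independently, and both $\|R\|_*$ and $\|R\|_F^2$ add over blocks. Blocks with $A=0$ increase $r$ without changing these norms. Replacing $A$ by $cA$ with $c>0$ replaces $R(t)$ by $cR(ct)$, so $\sqrt\epsilon\,\tau(r,\epsilon)=\tau(r,1)$. Theorem 1 gives the upper bounds in (a) and (c).

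**Part (a).** Take $r$ pulses and let $\phi(0)\to\pi$ in each.

**Part (b).** Let $\alpha=\min(a,\sqrt{3\epsilon})$ and $k=\lceil3\epsilon/\alpha^2\rceil$. Then $k\le r$ and $k\le6\epsilon/\alpha^2$. For each $j=1,\dots,\lfloor r/k\rfloor$, take $k$ pulses of height $\alpha$ centered at $(2j-1)/\alpha$. Then $\|R\|_F^2\ge k\alpha^2\operatorname{sech}^2(1)>\epsilon$ up to time
$$\frac{2\lfloor r/k\rfloor}{\alpha}\ \ge\ \frac r{k\alpha}\ \ge\ \frac{r\alpha}{6\epsilon}\ \ge\ \frac r6\min\Big\{\frac1{\sqrt\epsilon},\frac a\epsilon\Big\}.$$

**Part (c).** Take distinct $\lambda_1,\dots,\lambda_r\in(0,2)$. Let $\Lambda=\operatorname{diag}(\lambda_j)$, $\beta=(\sqrt{\lambda_j})_j$ and $K_{jk}=2\sqrt{\lambda_j\lambda_k}/(\lambda_j+\lambda_k)$. Then $\Lambda K+K\Lambda=2\beta\beta^T$. Cauchy's determinant formula, applied to the principal minors, gives $K\succ0$ and
$$(K^{-1})_{jj}=\prod_{k\ne j}\Big(\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\Big)^2. \tag{15}$$
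For $t\in\mathbb R$, define
$$H(t)=e^{-\Lambda t/2}Ke^{-\Lambda t/2},\qquad q(t)=-2\frac{d}{dt}\operatorname{Tr}\arctan H(t).$$
We show that $q$ is a limit of residual norms of FA\*, and then make $q$ nearly flat.

**Lemma 5.** *We have $q>0$, $|\dot q|\le2q$, $q^2=\frac{d^2}{dt^2}\log\det(I+H^2)$, and $\int_{\mathbb R}q^2=2\operatorname{Tr}\Lambda$.*

*Proof.* Put $b=e^{-\Lambda t/2}\beta$, $D=I+iH$, $z=D^{-1}b$ and $u=b^Tz$. Since $\dot H=-bb^T$, we have $\frac d{dt}\log\det D=-iu$. Taking imaginary and real parts, and using $u=z^*D^*z$, gives
$$q=2\operatorname{Re}u=2\|z\|^2>0,\qquad\tfrac d{dt}\log\det(I+H^2)=2\operatorname{Im}u.$$
Differentiation gives $\dot u=-b^T\Lambda z+iu^2$. We use the identity $\Lambda D+D\Lambda=2\Lambda+2ibb^T$ twice.

- Multiplying by $z^T$ on the left and $z$ on the right gives $b^T\Lambda z=z^T\Lambda z+iu^2$. Thus $\dot u=-z^T\Lambda z$, and $|\dot q|\le4\|z\|^2=2q$.
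- Multiplying by $z^*$ and $z$, and using $z^*D=2z^*-b^T$, gives $\operatorname{Im}(b^T\Lambda z)=-|u|^2$. Thus $2\operatorname{Im}\dot u=2|u|^2+2\operatorname{Re}(u^2)=q^2$.

Finally, $\frac d{dt}\log\det(I+H^2)=-2\operatorname{Tr}\big(\Lambda H^2(I+H^2)^{-1}\big)$. This tends to $0$ as $t\to\infty$ and to $-2\operatorname{Tr}\Lambda$ as $t\to-\infty$. ∎

**Lemma 6.** *For every $t_0$, there are instances for which $\|R(t)\|_F$ converges to $q(t_0+t)$ uniformly on bounded intervals.*

*Proof.* For $\delta>0$, let $U=(2\beta\beta^T+2\delta\Lambda)^{-1/2}$ and define
$$B=U\Lambda U^{-1},\qquad L=U(K+\delta I)U,\qquad V(t)=Ue^{\Lambda t}K^{-1}e^{\Lambda t}U,\qquad P=(V+L)^{-1}.$$
Then $BL+LB^T=I$ and $\dot V=BV+VB^T$. Also $\dot V\succeq0$, because $e^{-\Lambda t}Ke^{-\Lambda t}=H(2t)$ is decreasing. Hence
$$-\dot P=P\dot VP=B^TP+PB-P^2\succeq0.$$
Take
$$Z_0=\begin{pmatrix}I\\0\end{pmatrix},\qquad A=\begin{pmatrix}B-P(t_0)\\(-\dot P(t_0))^{1/2}\end{pmatrix}.$$
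Then $A^TA=B^TB$. Both $M(t)=Z(t)^TA$ and $B-P(t_0+t)$ solve $\dot M=A^TA-M^TM$ with the same initial value, so they coincide. Thus $\|R(t)\|_F^2=-\operatorname{Tr}\dot P(t_0+t)$.

Moreover,
$$\tfrac d{dt}\log\det(I+LV^{-1})=-\tfrac d{dt}(\log\det P+\log\det V)=-\operatorname{Tr}P.$$
So $-\operatorname{Tr}\dot P$ is the second derivative of $\log\det\big(I+(K+\delta I)e^{-\Lambda t}Ke^{-\Lambda t}\big)$. This function is smooth in $(t,\delta)$ up to $\delta=0$, where it equals $\log\det(I+H^2)$. Let $\delta\to0$ and apply Lemma 5. ∎

**Lemma 7.** *Fix $\kappa>0$ and let $\mathcal I=[-(\pi+\kappa)r,\ \kappa r]$. For all large $r$, some choice of $\Lambda$ gives $\int_{\mathcal I}(q-1)^2\le3\kappa r$.*

*Proof.* Let $\lambda_j=2s_j$, where the $s_j$ are independent with density $s/\sqrt{1-s^2}$ on $(0,1)$. Then $\mathbb E\lambda_j=\pi/2$, so $\mathbb E\int_{\mathbb R}q^2=\pi r$. For $x\in(0,1)$, the classical logarithmic integral of the first Chebyshev polynomial gives
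$$\mathbb E\log\Big|\frac{x+s_j}{x-s_j}\Big|=-\int_{-1}^1\frac{s\log|x-s|}{\sqrt{1-s^2}}\,ds=\pi x.$$
Condition on $\lambda_1$ and apply the law of large numbers to (15). This shows that $\frac1r\log(K^{-1})_{11}\to\pi\lambda_1$ almost surely.

For $H\succ0$, concavity of $\arctan$ on $[0,\infty)$ gives $\operatorname{Tr}\arctan H\le\sum_j\arctan H_{jj}$. Also $\arctan H+\arctan(H^{-1})=\frac\pi2I$. Applying these facts at the endpoints of $\mathcal I$ gives
$$\int_{\mathcal I}q\ \ge\ \pi r-2\sum_j\arctan\big((K^{-1})_{jj}e^{-\lambda_j(\pi+\kappa)r}\big)-2\sum_j\arctan\big(e^{-\lambda_j\kappa r}\big).$$
The terms with $j=1$ are bounded and tend to zero almost surely. By symmetry, both sums have expectation $o(r)$. Therefore
$$\mathbb E\int_{\mathcal I}(q-1)^2\le\pi r-2\pi r+(\pi+2\kappa)r+o(r)=2\kappa r+o(r).\qquad∎$$

It remains to fill the places where $q$ dips. Fix $\theta\in(0,\frac12)$ and apply Lemma 7 with $\kappa=\theta^4$. Divide $\mathcal I$ into closed pieces with lengths in $[\frac12,1]$. Call a piece *bad* if $q\le1-\theta$ somewhere on it.

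Since $|\dot q|\le2q$, a bad piece contains an interval of length $\theta/4$ on which $q\le(1-\theta)e^{\theta/2}\le1-\theta/4$. It therefore contributes at least $\theta^3/64$ to $\int_{\mathcal I}(q-1)^2$. So there are at most $192\theta r$ bad pieces.

Shift time so that $\mathcal I$ starts at $0$. Lemma 6 gives an instance with $\|R\|_F>1-\theta$ on every piece that is not bad. For each bad piece, add a pulse of height $2$ centered at its midpoint. On that piece, the pulse has residual at least $2\operatorname{sech}(1)>1$.

The combined instance has at most $(1+192\theta)r$ columns, and $\|R\|_F>1-\theta$ on $[0,\pi r]$. Rescale $A$ by $1/(1-\theta)$ and pad with zero blocks as needed. This gives
$$\liminf_{r\to\infty}\frac{\tau(r,1)}r\ge\frac{(1-\theta)\pi}{1+192\theta}.$$
Let $\theta\to0$. ∎

## Appendix C. Proof of Theorem 3

Let $G_k=Z_k^TZ_k$, $M_k=Z_k^TA$ and $Q_k=R_k^TR_k=A^TA-M_k^TG_k^{-1}M_k$. Since $Z_k^TR_k=0$,
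$$G_{k+1}=G_k+\eta^2Q_k,\qquad M_{k+1}=M_k+\eta Q_k.$$
So every $Z_k$ has full column rank. These identities also show that the Gram matrix of $Z_k-\frac\eta2A$ is constant. Hence
$$\sigma_1(Z_k)\le\sigma_1(Z_0)+\eta\|A\|. \tag{16}$$
It follows that $G_k$ and $M_k$ converge and $Q_k\to0$.

Multiply $Z_k$ and $A$ on the right by $G_\infty^{-1/2}$, so that $G_\infty=I$. By (16), the length bound will follow from $\sum_k\eta\|R_k\|_*\le\sqrt2\pi d$ in these coordinates.

Put $E_k=I-G_k=\eta^2\sum_{j\ge k}Q_j$ and $F=I-\eta M_\infty$. Then $\eta M_k=G_k-F$, and $Q_k\to0$ gives $\eta^2A^TA=(I-F)^T(I-F)$. Substituting into the formula for $Q_k$ gives $\eta^2Q_k=E_k-F^T(G_k^{-1}-I)F$. In other words,
$$E_{k+1}=\Psi(E_k),\qquad\text{where }\Psi(E)=F^T\big((I-E)^{-1}-I\big)F. \tag{17}$$
The map $\Psi$ is increasing in the PSD order on $\{0\preceq E\prec I\}$.

We may assume $E_0\ne0$. The kernel of $E_0$ contains $\ker A$ and lies in the kernels of all $E_k$ and $R_k$. As in Appendix A, compress $E_k$, $F$ and $R_k$ to its orthogonal complement. This preserves (17). Now $E_0\succ0$, and its order is at most $d$.

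With $c$ the smallest eigenvalue of $E_0$, we have $E_0\succeq E_1\succeq(1+c)F^TE_0F$. So $F$ has spectral radius less than $1$. Let
$$L=\sum_{j\ge0}F^j(F^T)^j=I+FLF^T,$$
and define $\Phi$ and $\Gamma$ by (11) with this $L$.

**Lemma 8.** *For $0\preceq E\prec I$, we have $\Psi(E)\prec L^{-1}$ if and only if $E\prec L^{-1}$. In that case, $T(E):=E(I-LE)^{-1}$ satisfies*
$$T(\Psi(E))=F^TT(E)F,\qquad\text{and}\qquad\operatorname{Tr}\Gamma(E)\le\Phi(E)-\Phi(\Psi(E)).$$

*Proof.* Let $U=E(I-E)^{-1}$. The condition $\Psi(E)\prec L^{-1}$ means $\|U^{1/2}FL^{1/2}\|<1$. Since $FLF^T=L-I$, this is equivalent to $U^{1/2}LU^{1/2}\prec I+U$. Multiplying on both sides by $(I+U)^{-1/2}$ turns this into $E^{1/2}LE^{1/2}\prec I$, which means $E\prec L^{-1}$.

For the other claims we may assume $E\succ0$, by continuity. Write $T=T(E)$. Then $E=T(I+LT)^{-1}$ and $U^{-1}=T^{-1}+FLF^T$. Therefore
$$\Psi(E)=F^T(T^{-1}+FLF^T)^{-1}F=F^TTF\,(I+LF^TTF)^{-1},$$
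which is the identity for $T$.

Let $g(y)=2\arctan\sqrt y$ and $D=L^{1/2}T^{1/2}$. With $N=L^{1/2}EL^{1/2}$, we have $DD^T=N(I-N)^{-1}$. Hence $\Phi(E)=\operatorname{Tr}g(DD^T)=\operatorname{Tr}g(D^TD)$. Likewise,
$$\Phi(\Psi(E))=\operatorname{Tr}g(L^{1/2}F^TTFL^{1/2})=\operatorname{Tr}g(T^{1/2}FLF^TT^{1/2})=\operatorname{Tr}g(D^TD-T).$$
The function $g$ is concave, so $\operatorname{Tr}g$ is concave on PSD matrices. Using $T=D^TL^{-1}D$, we get
$$\Phi(E)-\Phi(\Psi(E))\ge\operatorname{Tr}\big(g'(D^TD)\,T\big)=\operatorname{Tr}\big(L^{-1}DD^Tg'(DD^T)\big)=\operatorname{Tr}\Gamma(E).$$
The last step uses $yg'(y)=\sqrt{x(1-x)}$ for $y=x/(1-x)$. ∎

Since $E_k\to0$, we have $E_k\prec L^{-1}$ for large $k$. By Lemma 8 and backward induction, this holds for every $k$. Then
$$\eta^2Q_k\preceq E_k\preceq T(E_k)=(F^T)^kT(E_0)F^k.$$
So $R_k\to0$ geometrically, and $Z_k$ converges geometrically to a stationary point.

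For $s\in[0,1]$, let $E_{k,s}=E_k-s\eta^2Q_k$. This matrix lies between $E_{k+1}$ and $E_k$. By Lemma 8 and the monotonicity of $\Phi$ and $\Psi$,
$$\operatorname{Tr}\Gamma(E_{k,s})\le\Phi(E_k)-\Phi(E_{k+2}). \tag{18}$$
For small $\delta>0$, apply (13) with $\Gamma=\Gamma(E_{k,s}+\delta I)$, followed by the AM–GM inequality:
$$\eta\|R_k\|_*\le\tfrac1{\sqrt2}\operatorname{Tr}(\Gamma^{-1}\eta^2Q_k)+\tfrac1{2\sqrt2}\operatorname{Tr}\Gamma.$$
Integrate over $s$ using (12), let $\delta\to0$, and apply (18):
$$\eta\|R_k\|_*\le\tfrac1{\sqrt2}\big(\Phi(E_k)-\Phi(E_{k+1})\big)+\tfrac1{2\sqrt2}\big(\Phi(E_k)-\Phi(E_{k+2})\big).$$
The sum over $k$ telescopes to at most $\sqrt2\,\Phi(E_0)\le\sqrt2\pi d$. The iteration count follows from Markov's inequality. ∎

## Appendix D. Proofs of Theorems 4 and 5

We use the normalization and notation of Appendix A. The normalization only multiplies $p$ by a positive constant.

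**Theorem 4(a) and Theorem 5.** Since $\dot M$ is symmetric, $M-M^T$ is constant. By Lemma 2,
$$(\lambda Z_0+A)^T(\lambda Z_0-A)=\lambda^2I-\lambda(M-M^T)-A^TA=(\lambda I+M_\infty^T)(\lambda I-M_\infty).$$
So the roots of $p$ are the eigenvalues of $M_\infty$ and their negatives. Since $\mathcal N$ is invariant, every eigenvalue of $B$ is an eigenvalue of $M_\infty$. By Lemma 3, $\gamma$ exists, and every eigenvalue of $B$ has real part at least $\gamma$.

By (7), (8) and (9),
$$\operatorname{Tr}Q\le2\nu\|B\|\operatorname{Tr}P,\qquad P(t)\preceq V(t)^{-1}\preceq e^{-\mu B^Tt}V(0)^{-1}e^{-\mu Bt}. \tag{19}$$
Thus $\limsup_t\frac1t\log\operatorname{Tr}Q\le-2\mu\gamma$. For $\Sigma=I$ this is Theorem 4(a). Together with (14) it proves Theorem 5, because $XR$ and $\Sigma^{1/2}R$ have the same Gram matrix.

From now on $\Sigma=I$, so $Q=S$ and (9) holds with equality.

**Theorem 4(b).** Suppose $\mathcal N\ne\{0\}$. Then its complexification contains an eigenvector $v$ of $M_\infty$, with some eigenvalue $\lambda$. From $S(0)v=\tilde P(0)v=0$ in Lemma 2, we get $Av=Z_0M(0)v=\lambda Z_0v$. This contradicts the hypothesis.

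So $\mathcal N=\{0\}$, and we may take $B=M_\infty$. In the original coordinates, $\lim_tWC^T$ is similar to this matrix. The claim about eigenvalues now follows from Lemma 3 and the factorization above.

Since $V$ is increasing, $L\preceq cV(t)$ for some constant $c$. Hence $P\succeq V^{-1}/(1+c)$, and for some $c'>0$,
$$\int_t^\infty\|R\|_F^2\,ds=\operatorname{Tr}P(t)\ge c'\|e^{-Bt}\|^2\ge c'e^{-2\gamma t}.$$
This rules out strict inequality in (a).

**Theorem 4(c).** Lemma 2 gives $\ker A\subseteq\mathcal N\subseteq\ker R(0)$, and the rank hypothesis makes these spaces equal. So after compression, $S(0)\succeq\rho^2I$. Write $P_0=P(0)$ and $V_0=V(0)$. Note that $\rho\le a$, $\|B\|\le a$ and $\|P_0\|\le2a$.

By (10), $BV_0+V_0B^T\succeq\rho^2P_0^{-2}\succeq\frac{\rho^2}{4a^2}I$. Therefore
$$V_0=\int_0^\infty e^{-Bs}(BV_0+V_0B^T)e^{-B^Ts}ds\succeq\frac{\rho^2}{4a^2}L.$$
So $P_0^{-1}=V_0+L\preceq\frac{5a^2}{\rho^2}V_0$, that is, $V_0^{-1}\preceq\frac{5a^2}{\rho^2}P_0$.

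By (8), $B^TP_0+P_0B\succeq P_0^2+\rho^2I\succeq2\rho P_0$. This implies $e^{-B^Tt}P_0e^{-Bt}\preceq e^{-2\rho t}P_0$. Substituting into (19),
$$\|R(t)\|_F^2\le2a\cdot\frac{5a^2}{\rho^2}e^{-2\rho t}\operatorname{Tr}P_0\le\frac{20\,d\,a^4}{\rho^2}e^{-2\rho t}.$$
Undoing the normalization gives (c).

**Gaussian initialization.** Return to the original coordinates. By scaling, assume the entries of $Z_0$ have unit variance. We use Theorem II.13 of Davidson and Szarek (2001). It states that for a standard Gaussian $k\times l$ matrix with $k\ge l$, each of the bounds $\sigma_1\le\sqrt k+\sqrt l+s$ and $\sigma_l\ge\sqrt k-\sqrt l-s$ fails with probability at most $e^{-s^2/2}$.

Let the columns of $U$ be an orthonormal basis of the column space of $A$. Let $\Pi$ be the orthogonal projection onto the column space of $Z_0$. Apply the two bounds to $Z_0^TU$ and $Z_0$ with $s=\sqrt n/8$. With probability at least $1-2e^{-n/128}$,
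$$\|\Pi U\|\le\frac{\|Z_0^TU\|}{\sigma_r(Z_0)}\le\frac{2\sqrt r+s}{\sqrt n-\sqrt r-s}\le\frac12.$$
Since $R(0)=(I-\Pi)A$, we then have $\|R(0)v\|\ge\frac{\sqrt3}2\|Av\|$ for all $v$. Hence $\operatorname{rank}R(0)=d$ and $\rho\ge\frac{\sqrt3}2\sigma_d(A)/\sigma_1(Z_0)$. ∎
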